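# Temporal filtering changes the avalanche exponents of threshold networks with Cauchy synaptic weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Memoryless threshold neurons coupled by Cauchy weights produce critical avalanches with the size and lifetime tails of a branching process, $s^{-1/2}$ and $t^{-1}$. We prove that temporal integration changes these exponents. The neurons have no reset, a bounded nondecreasing activation function with a positive threshold, and a nonnegative response kernel. If the kernel has finite, nonzero variance, however small, the tails are of order $s^{-3/5}$ and $t^{-3/2}$. Bounded kernels decaying as $t^{-1-\beta}$, $0<\beta<2$, give explicit, continuously varying exponents. These laws hold in the infinite-size limit and, for $N$ neurons, up to a small power of $N$. Two further results concern binary neurons in continuous time, in the infinite-size limit. For unimodal kernels of finite variance, the amplitude of the size tail is given by a solution of the first Painlevé equation. For the exponential kernel, no other power-law weight distribution restores the pair of branching exponents.

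---

Cortical activity often comes in bursts whose sizes and lifetimes are distributed over several decades [1–3]. The first measured density exponents, $3/2$ and $2$, were those of a critical branching process [1]. This made mean-field directed percolation the reference theory of neuronal avalanches [4]. Later recordings gave other values [2,3], which raises the question of which features of a neural circuit decide the exponents.

Kuśmierz, Ogawa, and Toyoizumi [5] showed how a branching process can arise in a deterministic, fully connected network. With Cauchy weights, each neuron has a few synapses strong enough to activate their targets unaided, and avalanches travel along these synapses. Their derivation uses neurons that forget their input after one time step.

Subsequent work has added temporal dynamics. Kojima [6] closed the mean-field equation for arbitrary nonnegative response kernels. Kojima *et al.* [7] studied avalanches in a birth–death process with the same drift and again obtained $3/2$ and $2$, noting that their process is not a reduction of a network with fixed weights. Tönjes *et al.* [8] reported a percolation transition for Cauchy-coupled spiking neurons.

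Here we determine the avalanche exponents of the network itself, with fixed weights and temporal filtering. Filtering leaves the critical gain unchanged but changes the exponents. A neuron now passes on a burst, whose length fluctuates from one synapse to the next and grows without bound in large avalanches.

We consider the dynamics

$$x_i(t)=\sum_{j=0}^N J_{ij}\,(K*a_j)(t),\qquad a_i(t)=\phi(x_i(t)),\qquad i=1,\dots,N, \tag{1}$$

with all activities zero for $t<0$. Neuron $0$ is the seed and emits the pulse $a_0=\mathbf 1_{[0,\ell_0)}$. The weights are independent centered Cauchy variables of width $g/N$. They are the only source of randomness. Time is continuous or discrete. In the discrete case integrals over time mean sums, and $\ell_0$ is a positive integer.

The activation function $\phi$ is nondecreasing. It vanishes for $x\le\theta$, where $\theta>0$, and takes values in $(0,1]$ for $x>\theta$. At a jump of $\phi$ we allow $a_i$ any value between the one-sided limits. Our bounds hold for every solution, so uniqueness plays no role.

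The kernel $K$ is a probability density on positive times, of one of two kinds:

- **(F)** $K$ has finite, nonzero variance. We then set $\beta=2$.
- **(P)** $K$ is bounded and $K(t)\asymp t^{-1-\beta}$ for large $t$, with $0<\beta<2$.

Here $\asymp$ means equality up to positive constant factors. The model of Ref. [5] has $K$ concentrated at $t=1$. Case (F) includes the standard rate equation $\dot x_i=-x_i+\sum_jJ_{ij}a_j$. It also includes the map $x_i(t+1)=\rho x_i(t)+(1-\rho)\sum_jJ_{ij}a_j(t)$ for every $0<\rho<1$.

The size of the avalanche is $S=\sum_i\int a_i$. Its lifetime $T$ is the supremum of the times at which some neuron is active.

For $N\to\infty$ the avalanche runs on a *tree*. The root has activity $a_0$. A vertex with activity $a$ has outgoing weights $J>0$ forming an independent Poisson process of intensity $g\,dJ/(\pi J^2)$. Its children are the nonzero functions among $\phi(J\,K*a)$. Put

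$$c_\phi=\int_\theta^\infty\frac{\phi(u)}{u^2}\,du,\qquad g_c=\frac{\pi}{c_\phi},\qquad \lambda=\frac g{g_c}. \tag{2}$$

The value $g_c$ is the mean-field threshold of Refs. [5,6].

**Theorem 1.** *Let $\phi$ be as above, let $K$ satisfy (F) or (P), and set*

$$\kappa=\frac{1+\beta}{1+2\beta},\qquad \gamma=\min\Big(1+\beta,\ 2+\frac1\beta\Big).$$

*At $g=g_c$,*

$$\operatorname{Prob}(S>s)\asymp s^{-\kappa},\qquad \operatorname{Prob}(T>t)\asymp t^{-\gamma\kappa}. \tag{3}$$

*This holds for all $s,t\ge s_0$ on the tree, and for $s_0\le s,t\le N^{1/24}$ in the network (1). The constants and $s_0$ depend only on $\phi$, $K$, and $\ell_0$.*

*The tree is almost surely finite for $g\le g_c$. For $g=(1+\epsilon)g_c$ it is infinite with probability $\asymp\epsilon^{1+1/\beta}$ as $\epsilon\downarrow0$.*

In case (F) the tails are $s^{-3/5}$ and $t^{-3/2}$, whatever the shapes of $\phi$ and $K$. They correspond to density exponents $8/5$ and $5/2$. The ratio $\gamma$ of the tail exponents is $5/2$, against $2$ for the branching process. In case (P) it takes every value between $1$ and $2$, among others. Values near $1.3$ have been reported in cortex [3], although we do not claim that slow kernels are their cause.

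The mechanism is easiest to see for binary neurons, $\phi(x)=\mathbf 1_{x>\theta}$, with $K(t)=e^{-t}$. A burst of length $\ell$ that crosses a synapse $J=\theta/u$ produces a burst of length

$$\ell'=\ell+\ln\frac{1-u}{u}+\ln(1-e^{-\ell}), \tag{4}$$

provided $u<1$ and this number is positive. For Cauchy weights $u$ is uniform, so the length of a long burst performs an unbiased random walk, absorbed at zero. Heuristically, absorption lowers the chance of reaching generation $n$ from $n^{-1}$ to $n^{-3/2}$. Such an avalanche recruits about $n^2$ neurons, each active for a time $\sqrt n$, so that $S\approx n^{5/2}$.

For a general $\phi$ the state of a neuron is a whole function of time, and there is no closed recursion like (4). The proof of Theorem 1 uses instead two exact identities, one for the activity and one for its maximum. All proofs are in the Supplementary Material.

For binary neurons we can also identify the amplitude. Let $q$ be the quantile function of $K$, and put

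$$D=\int_0^1\big[q(1-u)-q(u)\big]^2du .$$

For the exponential kernel $D=\pi^2/3$.

**Theorem 2.** *Let time be continuous, $\phi(x)=\mathbf 1_{x>\theta}$, and $K$ unimodal with finite variance. On the tree at $g=\pi\theta$,*

$$\operatorname{Prob}(S>s)\sim\frac{2^{3/5}\,y'(0)}{\Gamma(2/5)}\;\frac{\ell_0}{D^{1/5}}\;s^{-3/5}\qquad(s\to\infty), \tag{5}$$

*where $y$ is the unique nonnegative solution on $[0,\infty)$, of at most linear growth, of*

$$y''=y^2-x,\qquad y(0)=0. \tag{6}$$

Equation (6) is a form of the first Painlevé equation. This boundary value problem was studied by Holmes and Spence [9]. Numerically, $y'(0)\approx0.92$.

Without filtering, all power-law weight distributions give the same exponents [5]. With filtering they do not. If $N\operatorname{Prob}(J_{ij}>x)\to\lambda(\theta/x)^\alpha$, the corresponding tree is defined as before, with intensity $\lambda\alpha\theta^\alpha J^{-1-\alpha}dJ$.

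**Theorem 3.** *Consider this tree in continuous time, with $\phi(x)=\mathbf 1_{x>\theta}$, $K(t)=e^{-t}$, and $\alpha\ne1$. It is infinite with positive probability exactly when $\lambda>\lambda_c$, where:*

*(a) For $0<\alpha<1$, $\lambda_c=1$. At $\lambda_c$, $\operatorname{Prob}(S>s)\asymp s^{-1/3}$ and $\operatorname{Prob}(T>t)\asymp t^{-1}$.*

*(b) For $\alpha>1$, $\lambda_c=\Gamma(\alpha)/\Gamma(\frac{1+\alpha}2)^2$. At $\lambda_c$, $\operatorname{Prob}(S>s)=s^{-1+o(1)}$ and $\operatorname{Prob}(T>t)\le Ce^{-ct^{1/3}}$.*

Thus the Cauchy law separates networks in which long bursts typically lengthen from networks in which they shrink. In the latter, lifetimes are not scale-free even at the avalanche threshold.

The closest mathematical results concern branching particles killed at a barrier. Critical branching Brownian motion with killing was studied in Ref. [10]. A $t^{-3/2}$ extinction law is known for critical branching Lévy processes with killing [11]. There the motion of a particle is prescribed, whereas here the growth of bursts has to be derived from (1).

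We use size-biasing as in Ref. [12]. The rescaling behind Theorem 2 is in the spirit of Ref. [13]. Theorem 3(b) rests on Refs. [14,15] and on a two-barrier argument going back to Kesten [16]. The widening or narrowing of pulses along a chain of switches is known from models of gene networks [17].

Our results do not cover reset or refractoriness, which break the identities we use. The exponents of integrate-and-fire networks therefore remain undetermined. The range $N^{1/24}$ is not optimized, and we do not study chaos in the active phase. Within the class (1), the results show that the critical gain predicted by mean-field theory is the avalanche threshold for all the kernels considered, while the branching exponents hold for none of them.

---

# Supplementary Material

## CONTENTS

I. Two identities and a tagged time
II. Bursts get longer along a line of descent
III. Avalanche statistics on the tree
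IV. A finite network lies between two trees
V. Exact amplitude for binary neurons
VI. Other tail indices

In Secs. I–III we work on the tree with $\lambda\in[1/2,2]$ and write $\nu=1+1/\beta$, so that $\kappa=\nu/(\nu+1)$. Whenever a number of generations $n$ is fixed, we assume that $n|\lambda-1|$ is bounded. Positive constants $c,C$ may depend on this bound and on $\phi,K,\ell_0$. The generation of a vertex $v$ is $|v|$.

## I. TWO IDENTITIES AND A TAGGED TIME

For an activity profile $a$ we define its filtered output, mass, height, and peak:

$$b=K*a,\qquad \ell=\int a,\qquad h=\sup a,\qquad B=\max b .$$

The function $b$ is integrable and, in continuous time, uniformly continuous. It therefore tends to zero and attains its maximum. Clearly $B\le h\le1$.

Let $\mu(du)=\phi(u)\,du/(c_\phi u^2)$, a probability measure on $(\theta,\infty)$. In the variable $U=JB$, the children form a Poisson process of intensity $\lambda B\,dU/(c_\phi U^2)$ on $U>\theta$. Their mean number is at most $CB$. A child has profile $a'=\phi(Ub/B)$ and height $h'=\phi(U)$. A change of variables gives

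$$\mathbb E\sum_{\rm children}a'(t)=\lambda b(t),\qquad \mathbb E\sum_{\rm children}h'=\lambda B. \tag{S.1}$$

In particular, generation $k$ has mean total mass $\lambda^k\ell_0$.

We define a chain $(a_k,\tau_k)$, with law $Q$, as follows. The time $\tau_0$ is uniform on the seed pulse. At each step draw independent variables $\xi\sim K$ and $V\sim\mu$, and set

$$\tau_{k+1}=\tau_k+\xi,\qquad J=V/b_k(\tau_{k+1}),\qquad a_{k+1}=\phi(Jb_k). \tag{S.2}$$

Suppose that, given $a_0,\dots,a_k$, the time $\tau_k$ has density $a_k/\ell_k$. Then $\tau_{k+1}$ has density $b_k/\ell_k$, and $(\tau_{k+1},J)$ has density

$$\frac{\phi(Jb_k(\tau))}{c_\phi\,\ell_k\,J^2}.$$

So the supposition holds for $k+1$, and by induction for all $k$. Multiplying these densities, we obtain

$$\mathbb E\sum_{|v|=k}f_v\int_I a_v=\lambda^k\ell_0\,\mathbb E_Q\big[f(a_0,\dots,a_k);\ \tau_k\in I\big]. \tag{S.3}$$

Here $I$ is a set of times and $f_v$ is the value of $f\ge0$ on the profiles along the ancestral line of $v$. Note that $\tau_k$ is an ordinary random walk.

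**Lemma 1.** *For $k,x\ge1$, we have $Q(\max_{j\le k}\ell_j>x)\le Ckx^{-\beta}$.*

*Proof.* We may take $x$ large. In both cases (F) and (P),

$$\operatorname{Prob}(\xi>x)+x^{-2}\,\mathbb E(\xi\wedge x)^2\le Cx^{-\beta}.$$

Chebyshev's inequality for the truncated steps gives a fixed interval $I$, of measure at most $x/2$, with $Q(\tau_k\notin I)\le Ckx^{-\beta}$.

Condition on the profiles up to the first $j\le k$ with $\ell_j>x$, if there is one. Then $\tau_j$ has density at most $1/x$. So does $\tau_k$, because the remaining steps are independent. Hence $\tau_k\notin I$ with conditional probability at least $1/2$. ∎

## II. BURSTS GET LONGER ALONG A LINE OF DESCENT

The next lemma is where the spread of $K$ is used. At criticality mass is conserved on average, but the sum of the peaks decays.

**Lemma 2.** *For $n\ge1$, we have $\mathbb E\sum_{|v|=n}B_v\le C\lambda^nn^{-1/\beta}$. In case (F) one can take $C=C'(1+\ell_0)$ with $C'$ independent of $\ell_0$.*

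### A. Kernels of finite variance

Let $P^*$ be the following chain on profiles. From $a$ it is killed with probability $1-B/h$. Otherwise it moves to $\phi(Ub/B)$ with $U\sim\mu$. The intensity of the children gives

$$\mathbb E\sum_{|v|=n}h_vf_v=\lambda^n\,\mathbb E^*[f;\ \text{alive at step }n]. \tag{S.4}$$

It suffices to bound the survival probability of this chain.

Define the width $w=\ell/h$, with $w=0$ after killing. By (S.1) it is a $P^*$-martingale. Hence $X=(1+w)\mathbf 1_{\rm alive}$ is a supermartingale. We claim that from every nonzero profile

$$\mathbb E^*(X-X')^+\ge c. \tag{S.5}$$

Fix $\epsilon\in(0,1/2]$. If $B<(1-\epsilon)h$, killing gives (S.5). Otherwise put $p=b/B$. We first show that

$$\int p\,\mathbf 1_{p\le1-\epsilon}\ge c. \tag{S.6}$$

In continuous time, $|p(t+\delta)-p(t)|\le2\|K(\cdot+\delta)-K\|_1$, which tends to zero with $\delta$. Since $p$ takes the value $1/4$, it lies in $[1/8,1/2]$ on an interval of fixed length.

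In discrete time, choose $d_1\ne d_2$ with $K(d_1),K(d_2)\ge k_0>0$, and take $\epsilon=k_0/4$. If $p(t)>1-\epsilon$, then

$$k_0\,[h-a(t-d_1)]\le h-b(t)\le2\epsilon h .$$

Thus $a(t-d_1)\ge h/2$, and $p(t+d_2-d_1)\ge k_0/2$. Start at the maximum of $p$ and move in steps of $d_2-d_1$ until $p\le1-\epsilon$, which must happen because $p$ is summable. At that point $p\ge k_0/2$. This proves (S.6).

Conditionally on survival, $w'=\int\phi(Up)/\phi(U)$ has mean $m=\int p$. With $u_1=\theta/(1-\epsilon)$,

$$\mathbb E[w';U\le u_1]=\int p(t)\,\mu\big((0,u_1p(t)]\big)\,dt\le\mu\big((0,u_1]\big)\int p\,\mathbf 1_{p>1-\epsilon}.$$

Since $\mu((0,u_1])>0$, (S.6) gives $\mathbb E(m-w')^+\ge c$. For every constant $y$ we have $\mathbb E|w'-y|\ge\mathbb E(m-w')^+$. Survival has probability at least $1/2$, so $\mathbb E^*|w'-w|\ge c/2$. As $w$ is a martingale, $\mathbb E^*(w-w')^+\ge c/4$. This proves (S.5).

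The rest is a standard hitting-time estimate. Let $\sigma_r$ be the first step at which the chain is killed or $X\ge r$. The function $f(x)=r^2(1-e^{-x/r})$ is increasing and concave, and $f''\le-1/e$ on $[0,r]$. For $X<r$,

$$f(X')\le f(X)+f'(X)(X'-X)-\tfrac1{2e}\big[(X-X')^+\big]^2 .$$

By (S.5), $f(X)$ decreases in mean by a fixed amount at each step before $\sigma_r$. Since $f(x)\le rx$,

$$\mathbb E^*\sigma_r\le C'r(1+\ell_0). \tag{S.7}$$

The maximal inequality now gives $P^*(\text{alive at }n)\le(1+\ell_0)(1/r+C'r/n)$. Take $r=\sqrt n$. ∎

### B. Power-law kernels

Put $Y_k=B_k/\ell_k$. By (S.3), we need $\mathbb E_QY_n\le Cn^{-1/\beta}$. By (S.1) and $B'\le h'$, the sequence $Y_k$ is a $Q$-supermartingale in the filtration of the profiles. Also $Y_k\le\min(\sup K,1/\ell_k)$.

Monotonicity of $\phi$ and (S.2) give

$$\ell_{k+1}\ge\phi(V)\,\big|\{b_k\ge b_k(\tau_{k+1})\}\big| .$$

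The set $E=\{t:|\{b_k\ge b_k(t)\}|<x\}$ is a nested union of sets of measure less than $x$, so $|E|\le x$. For large $x$, $K$ gives mass at least $cx^{-\beta}$ to the complement of any such set, as one sees by restricting to $[x,3x]$. Hence $\tau_{k+1}\notin E$ with conditional probability at least $cx^{-\beta}$. Since $V$ is independent of $\tau_{k+1}$, we get, after decreasing $c$,

$$Q(Y_{k+1}\le y\mid a_0,\dots,a_k)\ge\min(1,cy^\beta)\qquad\text{for all }y>0. \tag{S.8}$$

Choose $A\ge\sup K$ with $cA^\beta\ge\nu$, and put $y_k=A(n+1-k)^{-1/\beta}$. Let $\sigma$ be the first $k\ge1$ with $Y_k\le y_k$. Then $\sigma\le n$, and

$$Q(\sigma>k)\le\exp\Big(-\sum_{j=1}^k\frac{\nu}{n+1-j}\Big)\le\Big(\frac{n+1-k}{n+1}\Big)^{\nu}.$$

We have $y_{k+1}-y_k\le C(n+1-k)^{-\nu}$. Optional stopping gives

$$\mathbb E_QY_n\le\mathbb E_Q\,y_\sigma=y_1+\sum_{k=1}^{n-1}(y_{k+1}-y_k)\,Q(\sigma>k)\le Cn^{-1/\beta}.\qquad∎$$

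## III. AVALANCHE STATISTICS ON THE TREE

We prove the size bounds in (3) uniformly for $|\lambda-1|\le1/s$, and the lifetime bounds uniformly for $|\lambda-1|\le1/t$. Section IV uses this uniformity.

### A. Number of generations

Let $\mathcal A_n$ be the event that generation $n$ is nonempty.

**Lemma 3.** *$\operatorname{Prob}(\mathcal A_n)\le Cn^{-\nu}$, with the same dependence on $\ell_0$ as in Lemma 2.*

*Proof.* Let $\pi_k(a)$ be the probability of $\mathcal A_k$ when the root has profile $a$. Put

$$z_k=\sup_a\int_\theta^\infty\pi_k\big(\phi(Ub/B)\big)\frac{dU}{c_\phi U^2}\le\frac1{\theta c_\phi}.$$

Then $\pi_{k+1}(a)\le1-e^{-\lambda Bz_k}$. A child has peak at most $\phi(U)$, so

$$z_{k+1}\le\int_\theta^\infty\big(1-e^{-\lambda z_k\phi(U)}\big)\frac{dU}{c_\phi U^2}\le\lambda z_k-cz_k^2 .$$

For $k\le n$ the quantity $\lambda^k/z_k$ therefore increases by at least a constant at each step. This gives $z_k\le C/k$ and $\pi_k(a)\le CB/k$. Sum this bound, with $k=\lceil n/2\rceil$, over generation $\lfloor n/2\rfloor$ and apply Lemma 2. ∎

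In particular, the tree is almost surely finite at $\lambda=1$. By monotonicity in the weights, the same holds for all $\lambda\le1$.

For lower bounds, delete every vertex $v$ with $\ell_v>x_{|v|}$, together with its descendants, where

$$x_k=A\,n^{1/\beta}(1+k/n)^{3/\beta}.$$

Apply Lemma 1 to successive blocks of $n$ generations. For large $A$,

$$Q(\ell_k>x_k\text{ for some }k)\le CA^{-\beta}\sum_{j\ge1}j^{-2}\le\tfrac14. \tag{S.9}$$

Let $M_k$ be the remaining mass in generation $k$. By (S.3), $\tfrac34\ell_0\le\lambda^{-k}\mathbb EM_k\le\ell_0$. The variance formula for Poisson sums gives

$$\mathbb E[M_{k+1}^2\mid\text{generations}\le k]\le\lambda^2M_k^2+\lambda x_{k+1}M_k .$$

Hence

$$\mathbb E(\lambda^{-k}M_k)^2\le\ell_0^2+\ell_0\sum_{j=1}^k\lambda^{-j}x_j. \tag{S.10}$$

For $\lambda=1+\epsilon$ take $n=\lceil1/\epsilon\rceil$. The right side of (S.10) is then at most $Cn^\nu$ for every $k$. By the Cauchy–Schwarz inequality, $\operatorname{Prob}(M_k>0)\ge c\epsilon^\nu$ for every $k$. Together with Lemma 3, this shows that the tree is infinite with probability $\asymp\epsilon^\nu$.

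### B. Avalanche size distribution

**Lemma 4.** *Let $I$ be a set of times with $Q(\tau_k\in I)\ge1/2$ for $n\le k\le2n$. Then*

$$\operatorname{Prob}\Big(\sum_v\int_Ia_v>cn^{\nu+1}\Big)\ge cn^{-\nu}.$$

*Proof.* Let $W$ be the mass in $I$ of the undeleted vertices of generations $n,\dots,2n$. Equations (S.3) and (S.9) give $\mathbb EW\ge cn$. Equation (S.10) gives $\mathbb EW^2\le Cn^{\nu+2}$. By Lemma 3, for small $\delta$,

$$\mathbb E[W;W\le\delta n^{\nu+1}]\le\delta n^{\nu+1}\operatorname{Prob}(\mathcal A_n)\le\tfrac12\mathbb EW .$$

The Cauchy–Schwarz inequality yields $\operatorname{Prob}(W>\delta n^{\nu+1})\ge(\mathbb EW)^2/(4\mathbb EW^2)\ge cn^{-\nu}$. ∎

Take for $I$ the set of all times, and for $n$ a large multiple of $s^{1/(\nu+1)}$. Lemma 4 gives $\operatorname{Prob}(S>s)\ge cs^{-\kappa}$. Conversely, the first $n$ generations have mean mass at most $Cn$, so

$$\operatorname{Prob}(S>s)\le\operatorname{Prob}(\mathcal A_n)+Cn/s\le Cs^{-\kappa}.$$

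### C. Avalanche lifetime distribution

*Lower bound.* By the law of large numbers, Lemma 4 applies with $I=(t,\infty)$ and $n=\lceil Ct\rceil$. This gives $\operatorname{Prob}(T>t)\ge ct^{-\nu}$, which is the claim when $\gamma=2+1/\beta$.

Suppose now that $1+\beta<2+1/\beta$. We are then in case (P), and $\beta\kappa<\min(1,\beta)$. Take $n=\lceil t^{\beta\kappa}\rceil$, with $t$ an integer. Then $Q(\tau_{2n}>t)\le Cn\,\mathbb E(\xi\wedge t)/t\to0$. By Lemma 4, the total mass in $[0,t]$ exceeds $ct^{1+\beta}$ with probability at least $ct^{-(1+\beta)\kappa}$. On this event $\sum_vb_v(2t)\ge c$, by the lower bound on $K$.

Grow the tree while discarding every child that is active at time $2t$. Given the retained tree, the number of discarded children is Poisson with mean

$$\Lambda=\frac g{\pi\theta}\sum_{v\ \rm retained}b_v(2t).$$

On the event above, either some child is discarded, or none is and $\Lambda\ge c$. The second alternative has probability $\mathbb E[e^{-\Lambda};\Lambda\ge c]\le C\,\mathbb E[1-e^{-\Lambda}]$, which is at most a constant times the probability of the first. Hence $\operatorname{Prob}(T\ge2t)\ge ct^{-(1+\beta)\kappa}$.

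*Upper bound.* Let $e_v=\sup\{t:a_v(t)>0\}$. Call $e'-e$ the *delay* of a child relative to its parent. A delay larger than $x\ge0$ requires $Jb(t)>\theta$ for some $t>e+x$. The mean number of such children is therefore at most

$$C\min\Big(h\,\bar K(x),\ \ell\sup_{y>x}K(y)\Big),\qquad \bar K(x)=\int_{y>x}K(y). \tag{S.11}$$

Put $n=\lfloor\min(\epsilon t,t^{\beta\kappa})\rfloor$, so that $n^{-\nu}\asymp t^{-\gamma\kappa}$. The small constants $\epsilon$ and $\delta$ are fixed below. By Lemma 3, we need only consider generations up to $n$.

First we exclude delays larger than $\delta t$. In case (F), equations (S.1) and (S.11) and Lemma 2 bound their mean number by $Ct^{-2}\sqrt n\le Ct^{-3/2}$. In case (P), the second term of (S.11) bounds it by $Cnt^{-1-\beta}\le Cn^{-\nu}$.

It remains to count vertices with $e_v>t$ whose ancestral delays are all at most $\delta t$. Let $\Delta_i\ge0$ be independent, with $\operatorname{Prob}(\Delta_i>x)=\min(1,C\bar K(x))$. By (S.11), the delay in each step of $P^*$ is conditionally dominated by $\Delta_i$. Formula (S.4) holds for every kernel. Use it for all steps but the last. For the last step use (S.11) and the bound $Ch$ on the mean number of children. The mean count is then at most

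$$Cn\operatorname{Prob}\Big(\sum_{i\le n}(\Delta_i\wedge\delta t)>t-\ell_0\Big). \tag{S.12}$$

For large $t$ the sum has mean at most $t/4$. For $\beta>1$ this follows by taking $\epsilon$ small, and for $\beta\le1$ it follows from $n\le t^{\beta\kappa}$. Its variance is at most $Cnt^{2-\beta}\le Ct^{2-\beta(1-\kappa)}$. Bennett's inequality bounds the probability in (S.12) by

$$\big(C\delta^{-1}t^{-\beta(1-\kappa)}\big)^{1/(2\delta)}.$$

For small $\delta$, (S.12) is thus $O(t^{-2})$. Since $\gamma\kappa<2$, Theorem 1 is proved on the tree.

## IV. A FINITE NETWORK LIES BETWEEN TWO TREES

Let $g=g_c$, and set

$$\eta=N^{-1/12},\qquad R=\lceil N^{1/6}\rceil,\qquad \delta=\eta\theta/4,\qquad \epsilon=\delta/R.$$

Build two trees $\mathcal T^\pm$ from the same Poisson weights, multiplied by $1\pm\eta$. They have $\lambda=1\pm\eta$, and their profiles satisfy $a_v^-\le a_v^+$. By Lemmas 2 and 3 with $n=\lceil1/\eta\rceil$,

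$$\operatorname{Prob}(|\mathcal T^+|>R)\le C\eta+C/(\eta R)\le CN^{-1/12}. \tag{S.13}$$

Now explore the matrix $J$ by the rule that defines $\mathcal T^+$. Reveal one new column at a time, starting with column $0$, and stop after at most $R$ columns. Each new column is independent of those already seen.

Call an entry *visible* if $|J_{ij}|>\epsilon$. This has probability at most $C/(N\epsilon)$. The positive visible entries of a column form a binomial process with intensity $(g/\pi)(J^2+g^2/N^2)^{-1}dJ$. Its total variation distance from the Poisson weights above $\epsilon$ is at most

$$\frac C{N\epsilon^2}+\frac C{N^2\epsilon^3}=O(N^{-1/2}).$$

The probability that some row has two visible entries in the explored columns is at most $CR^2/(N\epsilon^2)=O(N^{-1/6})$.

So, outside an event of probability $O(N^{-1/12})$, we can identify $\mathcal T^+$ with a set $\mathcal V$ of at most $R$ distinct neurons, and every row has at most one visible entry in the columns $\mathcal V$. The other entries in these columns contribute at most $R\epsilon=\delta$, in absolute value, to any potential.

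Take any solution of (1). As long as all neurons outside $\mathcal V$ have been silent, we claim that

$$a_v^-\le a_v\le a_v^+\qquad(v\in\mathcal V). \tag{S.14}$$

We use induction on the generation. Let $J$ be the weight from the parent of $v$, and let $b^\pm$ be the parent's outputs in the two trees. Then $Jb^--\delta\le x_v\le Jb^++\delta$. If $x_v\ge\theta$, then $Jb^+\ge\theta/2$, and so $x_v<(1+\eta)Jb^+$. If $(1-\eta)Jb^->\theta$, then $x_v>(1-\eta)Jb^-$. Both inequalities are strict, so (S.14) follows even at jumps of $\phi$.

A neuron outside $\mathcal V$ is not a child in $\mathcal T^+$. While (S.14) holds, its potential is therefore at most $\theta/(1+\eta)+\delta<\theta$. By continuity of the potentials, or by induction in discrete time, no such neuron ever reaches threshold. Thus (S.14) holds for all time, and

$$S^-\le S\le S^+,\qquad T^-\le T\le T^+$$

with probability $1-O(N^{-1/12})$.

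For $s\le N^{1/24}$ we have $\eta\le1/s$, so Sec. III applies to both trees. The error is $O(s^{-2})$, which is negligible for large $s$. The same holds for $t$. This completes the proof of Theorem 1. ∎

The coupling also shows that the size in the network converges in law to the size on the critical tree. Indeed, in any fixed generation the mean difference between the masses of $\mathcal T^+$ and $\mathcal T^-$ tends to zero, and Lemma 3 controls the later generations.

## V. EXACT AMPLITUDE FOR BINARY NEURONS

### A. The chain of burst lengths

Let $F$ be the distribution function of $K$. A burst on $[0,\ell)$ has output $b(t)=F(t)-F(t-\ell)$. If $m$ is a mode of $K$, then $b'$ is nonnegative before $m$, nonincreasing on $(m,m+\ell)$, and nonpositive afterwards. So $b$ is unimodal, and every burst in the tree is an interval.

At criticality the levels $u=\theta/J$ form a Poisson process of unit intensity. A child has length $\ell'(\ell,u)=|\{b>u\}|$, which is nondecreasing in $\ell$. For uniform $u\in(0,1)$ this defines a Markov chain absorbed at $0$, with transition operator $\mathcal M$. It is the chain $P^*$ of Sec. II A, so it is a martingale and satisfies (S.7).

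We have $b=F$ on $[0,\ell]$ and $b(\ell+x)\le1-F(x)$. Hence

$$|\ell'-\ell|\le Z(u):=q(u)+q(1-u),\qquad Z\in L^2(0,1). \tag{S.15}$$

As $\ell\to\infty$, $b(\ell+x)\to1-F(x)$, so $\ell'-\ell\to q(1-u)-q(u)$. By dominated convergence the variance of a step tends to $D$.

### B. The scaling equation

Let $G_z(\ell)=1-\mathbb Ee^{-zS}$ for a seed of length $\ell$, with $G_z(0)=0$. This function is nondecreasing in $\ell$. Conditioning on the first generation gives

$$-\ln(1-G_z)=z\ell+\mathcal MG_z. \tag{S.16}$$

Lemma 3 with $n=\lceil z^{-2/5}\rceil$ gives, for $z\le1$,

$$G_z(\ell)\le\operatorname{Prob}(\mathcal A_n)+zn\ell\le C(1+\ell)z^{3/5}. \tag{S.17}$$

Put $L=(D^2/2z)^{1/5}$ and $A=D/L^2$, so that $A^2=2zL$. Define $y_z(x)=G_z(Lx)/A$. Then $y_z(x)\le C(x+1/L)$. As $z\downarrow0$, (S.16) becomes

$$(\mathcal MG_z-G_z)(Lx)=\tfrac12A^2\big[y_z(x)^2-x+o(1)\big], \tag{S.18}$$

uniformly for bounded $x$.

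By Helly's theorem, every sequence $z\downarrow0$ has a subsequence along which $y_z$ converges, at continuity points, to a nondecreasing function $y$ with $0\le y\le Cx$. Fix continuity points $0<x_1<x<x_2$. Run the chain from $Lx$ until it leaves $(Lx_1,Lx_2)$, dividing lengths by $L$ and giving each step duration $A$.

By (S.15) and the martingale invariance principle, the rescaled chain converges to standard Brownian motion $\mathcal B$, stopped at its exit time $\sigma$. The rescaled exit times have uniform exponential tails. By (S.15), the rescaled overshoots tend to zero in mean. Brownian motion spends zero time at the discontinuities of $y$. We may thus sum (S.18) along the stopped chain and pass to the limit:

$$y(x)=\mathbb E\,y(\mathcal B_\sigma)-\tfrac12\,\mathbb E\int_0^\sigma\big[y(\mathcal B_t)^2-\mathcal B_t\big]dt .$$

It follows that $y$ is continuous, and then that it solves (6).

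This solution is unique. Two distinct solutions would have different slopes at $0$, so we may suppose that $d=y_1-y_2$ has $d'(0)>0$. Since $d''=(y_1+y_2)d$, the function $d$ is positive and convex. Then $d''\ge d^2\ge d'(0)^2x^2$, which contradicts linear growth.

Hence $y_z\to y$ locally uniformly. Also $y'(0)>0$, since otherwise (6) would make $y$ negative near zero.

### C. A seed of fixed length

Start the chain at $\ell_0$. Let $\sigma$ be the first step at which it is $0$ or at least $\epsilon L$, where $0<\epsilon<1$. By (S.7), $\mathbb E\sigma\le C\epsilon L$ for large $L$. Before $\sigma$, the expression (S.18) is $O(\epsilon A^2)$. Therefore

$$G_z(\ell_0)=\mathbb E\,G_z(\ell_\sigma)+O(\epsilon^2A/L).$$

Optional stopping gives $\mathbb E\ell_\sigma=\ell_0$. Since $Z\in L^2$,

$$\mathbb E[\ell_\sigma;\ \ell_\sigma>2\epsilon L]\le\mathbb E\sigma\cdot\mathbb E[2Z;\ Z>\epsilon L]\to0 .$$

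By (S.17), these large overshoots contribute $o(A/L)$. For $\epsilon L\le\ell\le2\epsilon L$,

$$G_z(\ell)=\frac AL\,\ell\,\big[y'(0)+O(\epsilon)+o(1)\big].$$

Letting $z\downarrow0$ and then $\epsilon\downarrow0$, we obtain

$$G_z(\ell_0)\sim\ell_0\,y'(0)\,\frac AL=\ell_0\,y'(0)\,D^{-1/5}(2z)^{3/5}.$$

By Karamata's Tauberian theorem, $1-\mathbb Ee^{-zS}\sim cz^{3/5}$ implies $\operatorname{Prob}(S>s)\sim cs^{-3/5}/\Gamma(2/5)$. This proves Theorem 2. ∎

## VI. OTHER TAIL INDICES

Each vertex now has a Poisson number, with mean $\lambda$, of synapses $J>\theta$. For each of them $u=\theta/J$ has density $\alpha u^{\alpha-1}$ on $(0,1)$. A burst on $[0,\ell)$ activates the target on the interval

$$\Big(-\ln(1-u),\ \ln\frac{e^\ell-1}{u}\Big),$$

if this is nonempty. This gives (4). The step $\zeta=\ln[(1-u)/u]$ satisfies

$$\psi(r):=\ln\big(\lambda\,\mathbb Ee^{r\zeta}\big)=\ln\frac{\lambda\,\Gamma(1+r)\Gamma(\alpha-r)}{\Gamma(\alpha)},\qquad-1<r<\alpha. \tag{S.19}$$

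This function is strictly convex, with its minimum at $r_*=(\alpha-1)/2$.

The delay of a child is at most $\ln(1/u)$, an exponential variable. A Chernoff bound and a union bound show that, for large $C$,

$$\operatorname{Prob}(e_v>Cn\text{ for some }|v|\le n)\le e^{-n}. \tag{S.20}$$

### A. Tails heavier than Cauchy

The tree is contained in a Poisson Galton–Watson tree of mean $\lambda$, so it is finite for $\lambda\le1$. At $\lambda=1$, this larger tree has more than $n$ generations or more than $n^2$ vertices with probability $O(1/n)$. Outside this event and the event in (S.20), $T\le Cn$ and $S\le Cn^3$. This gives the upper bounds.

For $\alpha<1$ the drift $\mathbb E\zeta=\psi'(0)$ is positive. The first step can make $\ell$ arbitrarily large, and the last term of (4) vanishes as $\ell\to\infty$. So along a single line of descent, with positive probability, $\ell_k>ck$ for all $k$.

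At $\lambda=1$, let $W$ count the vertices of generations $n,\dots,2n$ with $\ell_v>cn$. Then $\mathbb EW\ge cn$. Comparison with the Galton–Watson tree gives $\mathbb EW^2\le Cn^3$ and $\operatorname{Prob}(W>0)\le C/n$. As in Lemma 4, $W\ge cn^2$ with probability at least $c/n$. On this event $S\ge cn^3$ and $T\ge cn$.

For $\lambda>1$, the number of vertices in generation $n$ has mean at least $c\lambda^n$ and second moment at most $C\lambda^{2n}$. The tree is therefore infinite with positive probability. This proves Theorem 3(a).

### B. Tails lighter than Cauchy

We use the following published results. Consider a branching random walk with Poisson offspring of mean greater than one and independent nonlattice steps. It starts at a nonnegative point and is killed below zero. Let $\mathcal R$ be its total progeny. Assume that its function $\Psi$, defined as in (S.19), is finite on $(-1,\alpha)$ and diverges at $\alpha$.

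1. If $\inf_{r\ge0}\Psi(r)>0$, then $\mathcal R=\infty$ with positive probability [15].
2. If $\Psi(r_*)=\Psi'(r_*)=0$ for some $r_*\in(0,\alpha)$, then $\operatorname{Prob}(\mathcal R>n)\asymp1/(n\ln^2n)$ [14, Theorem 1(i)].
3. If $\Psi(r_*)=r_*\Psi'(r_*)<0$ for some $r_*\in(0,\alpha)$, then $\operatorname{Prob}(\mathcal R>n)\asymp n^{-r_+/r_-}$, where $r_-<r_+$ are the positive zeros of $\Psi$ [14, Theorem 1(ii)].

By (4), the burst lengths are bounded above by the killed walk $V$ with steps $\zeta$, started at $\ell_0$.

For a lower comparison, fix $\delta>0$ and choose $\ell_*$ with $\ln(1-e^{-\ell_*})=-\delta$. With positive probability the root has a child of length at least $\ell_*$. The descendants of that child dominate the walk with steps $\zeta-\delta$, started at $\ell_*$ and killed below $\ell_*$. This walk has $\Psi(r)=\psi(r)-\delta r$.

For $\alpha>1$ we have $r_*>0$ and $\psi(r_*)=\ln(\lambda/\lambda_c)$, and strict convexity gives $\lambda_c>1$. If $\lambda>\lambda_c$, result 1 applies to the lower walk for small $\delta$. If $\lambda=\lambda_c$, result 2 applies to the upper walk, so the tree is finite for all $\lambda\le\lambda_c$.

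Now set $\lambda=\lambda_c$. The nonnegative supermartingale $\sum_{|v|=n}e^{r_*V_v}$ gives

$$\operatorname{Prob}(\max_vV_v>x)\le e^{r_*(\ell_0-x)}. \tag{S.21}$$

Since $S\le\mathcal R\max_vV_v$, result 2 and (S.21) give $\operatorname{Prob}(S>s)\le s^{-1+o(1)}$. Result 3 for the lower walk gives $\operatorname{Prob}(S>s)\ge c_\delta s^{-r_+/r_-}$. As $\delta\downarrow0$, both $r_\pm$ tend to $r_*$. Hence $\operatorname{Prob}(S>s)=s^{-1+o(1)}$.

Finally, tilt the step law by $\lambda e^{r_*\zeta}$. The tilted walk is centered and has finite variance. For $x\ge1$ it stays in $[0,x]$ for $n$ steps with probability at most $Ce^{-cn/x^2}$. Undoing the tilt, the mean number of lines of descent with this property is at most $Ce^{r_*\ell_0}e^{-cn/x^2}$. Taking $x=n^{1/3}$ and using (S.21), we obtain $\operatorname{Prob}(\mathcal A_n)\le Ce^{-cn^{1/3}}$. Together with (S.20), this gives the lifetime bound and proves Theorem 3(b). ∎
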